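# Auditing the Drift: Certifying Dynamic Regret under Non-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-free algorithms for drifting bandits have dynamic regret of order $B_T^{1/3}T^{2/3}$, but a decision-maker who does not know the variation $B_T$ cannot evaluate this guarantee. We ask for a *certificate*: an upper confidence bound on the dynamic regret, computed from the data. For $d$-dimensional linear bandits with known noise variance and arbitrary decision sets, we give a policy whose certificate is valid for every parameter sequence and has expected size $\widetilde O(d^{2/3}B_T^{1/3}T^{2/3}+d^{1/2}T^{3/4})$, and we prove that this is optimal. The expression coincides with the Bandit-over-Bandit regret bound. Its second term can be removed from the regret, but not from a certificate. For a fixed decision set we determine, up to logarithmic factors, the whole trade-off among regret, certificate size and prior knowledge of the variation. A single run yields optimal certificates for all prior bounds at once. With binary rewards no assumption-free certificate is sublinear, and we find the optimal rate under a prior bound in every fixed dimension.

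## 1. Introduction

A decision-maker (DM) has run a bandit algorithm for $T$ rounds in a changing environment, and is asked how much reward she has missed. The theory of drifting bandits answers in terms of the total variation $B_T$ of the environment. Since $B_T$ is rarely available, Cheung et al. (2022) and later authors designed algorithms that do not take it as an input. However, the DM still needs $B_T$ to turn their guarantees into a number.

We study *certificates*, which are bounds on the dynamic regret that the DM computes from her own observations. A certificate faces three demands:

- *Honesty:* it must hold with high probability whenever $B_T\le b$. The prior bound $b$ may be very loose, and $b=\infty$ means that nothing is assumed about the variation.
- *Adaptivity:* it should be small when the actual variation is small.
- *Cost:* collecting the evidence for it should add little regret.

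**Example 1 (Dynamic Pricing).** A seller has used an adaptive pricing rule for a year and considers buying a demand forecasting service. A certificate bounds what even a perfect forecast of mean demand would have added to her revenue.

**Example 2 (Advertisement Allocation).** A platform tells its advertisers that its allocation was nearly optimal. They disagree about how quickly click rates move, so each wants the claim verified under a different value of $b$.

Estimating $B_T$ does not solve the problem, because small rapid oscillations have large variation and leave almost no trace in the data. The DM must instead bound the regret caused by all changes that she could have failed to see. Our results describe how well this can be done. All rates below hold up to logarithmic factors.

- **Assumption-free certificates.** With known noise variance and arbitrary decision sets, the minimax size of a certificate that is honest at $b=\infty$ is
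$$d^{2/3}B_T^{1/3}T^{2/3}+d^{1/2}T^{3/4}.$$
In all three parameters, this is the regret bound of the Bandit-over-Bandit (BOB) algorithm of Cheung et al. (2022).
- **The full trade-off.** Suppose also that the decision set is fixed, and that the DM accepts regret $\rho\ge d\sqrt T$ in stationary environments. Her best certificate there has size
$$\rho+\min\left\{d^{2/3}T\rho^{-1/3},\ d^{1/2}T^{3/4}(b/\rho)^{1/4}\right\}.$$
One policy attains this for all $b$ simultaneously. In particular, a policy with $\sqrt T$ stationary regret cannot certify less than $T^{5/6}$ without assumptions.
- **Unknown variances.** For fixed $d$, a fixed decision set and $b\le T$, the minimax size is $\sqrt T+B_T^{1/3}T^{2/3}+b^{1/5}T^{3/5}+b^{2/3}T^{1/3}$. Binary rewards force the last term.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the main lower bound. Sections 5 to 7 build the estimator, the test of a regret claim, and the certifying policy. Section 8 treats unknown variances and Section 9 concludes. Proofs not given in full in the text are in the appendix.

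## 2. Related Works

### 2.1. Bandits in Drifting Environments

Besbes et al. (2014) introduced variation budgets for bandits. For linear bandits, Cheung et al. (2022) proved the lower bound $\Omega(d^{2/3}B_T^{1/3}T^{2/3})$. They obtained the BOB bound for decision sets that are fixed or aligned with an orthonormal basis.

Randomly scheduled tests at many time scales remove the $T^{3/4}$ term from the regret. This idea is due to Auer et al. (2019) and Chen et al. (2019). Wei and Luo (2021) and Hong et al. (2023) carried it to linear bandits with a fixed decision set. For general changing sets and a known budget, Hu et al. (2026) obtain $\widetilde O(d\sqrt T+d^{5/6}B_T^{1/3}T^{2/3})$. Each of these bounds yields a certificate upon substituting $b$ for $B_T$, and Table 1 compares the outcome with ours.

| | Prior bound $b\le T$ | No prior bound |
|---|---|---|
| Substituting $b$ in an optimal regret bound | $b^{1/3}T^{2/3}$ | $T$ |
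| This work, known variance | $B_T^{1/3}T^{2/3}+\min\{b^{1/5}T^{3/5},T^{3/4}\}$ | $B_T^{1/3}T^{2/3}+T^{3/4}$ |
| This work, unknown variances | $B_T^{1/3}T^{2/3}+b^{1/5}T^{3/5}+b^{2/3}T^{1/3}$ | $T$ |

*Table 1. Certificate sizes for a fixed decision set, omitting $d$, logarithms and an additive $\sqrt T$. The last two rows are minimax optimal.*

### 2.2. Honest Confidence Sets

The closest ideas come from nonparametric statistics. Li (1989) showed that honest confidence balls for $n$ Gaussian means have normalized radius at least of order $n^{-1/4}$, and Baraud (2004) showed that knowledge of the variance is essential there. Cai and Low (2006) and Robins and van der Vaart (2006) built adaptive confidence balls by estimating the squared error of an estimator. Our quadratic statistics and mixture lower bounds follow this tradition and that of minimax testing (Ingster and Suslina 2003). The exponents $3/4$ and $3/5$ correspond to classical testing rates.

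### 2.3. Further Contrasts to Existing Works

In that literature the observations are given. Here the DM chooses what to observe and pays for it, and the actions most in need of checking are those she believes to be bad. This determines the dependence on $d$ and creates the trade-off in $\rho$.

Dann et al. (2019) study policy certificates when the unknown model does not change. Simchi-Levi and Wang (2023) and Sahu and Wells (2026) study the cost of inference on treatment effects in bandits, which is a different target. We also borrow exploration around an online regression estimate from Foster and Rakhlin (2020). Foster et al. (2019) used a quadratic test inside a bandit algorithm for model selection.

## 3. Problem Formulation

### 3.1. Notation

The norm $\|\cdot\|$ is Euclidean. We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $x_+=x\vee0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln(T/\delta)$, where $\delta\le1/10$ is the error probability. We assume $d\ge3$ and $T>d^2$, and define
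$$\Gamma(B)=d^{2/3}B^{1/3}T^{2/3},\qquad \Psi(\rho)=d^{2/3}T\rho^{-1/3},\qquad \Phi(\rho,b)=\Psi(\rho)\wedge\big(\Psi(\rho)^{3/4}b^{1/4}\big).$$

### 3.2. Learning Protocol

In round $t$ the DM sees a nonempty compact set $D_t$ in the unit ball of $\mathbb R^d$. She chooses $X_t\in D_t$ and observes $Y_t=\langle X_t,\theta_t\rangle+\eta_t$, where $\|\theta_t\|\le1$. Given the past and $X_t$, the noise $\eta_t$ is centered and 1-sub-Gaussian, with a law that depends only on $(t,X_t)$. The sets, parameters and noise laws are fixed in advance. Let
$$r_t^*=\max_{x\in D_t}\langle x,\theta_t\rangle,\qquad \mathrm{Reg}=\sum_{t=1}^T\big(r_t^*-\langle X_t,\theta_t\rangle\big),\qquad B_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|.$$
An instance is *stationary* if $B_T=0$. We distinguish three settings.

- **Setting I:** all noise laws have the same known variance $\sigma^2\le 1$, and the sets $D_t$ are arbitrary.
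- **Setting II:** as in Setting I, with $D_t=D$ for all $t$.
- **Setting III:** $D_t=D$ for all $t$, and the variances are unknown and may differ.

**Definition 1.** A *certificate* is a number $U\ge0$ computed from the DM's history and internal randomness. It is *honest at $b\in(0,\infty]$* if $\Pr(\mathrm{Reg}>U)\le\delta$ on every instance with $B_T\le b$.

## 4. Lower Bound

**Theorem 1.** *Let $D=\{e_1,\dots,e_d\}$, let the noise be standard Gaussian, and let $d\sqrt T\le\rho\le u$. Suppose that $U$ is honest at $b$, and that $\mathbf E[\mathrm{Reg}]\le\rho$ and $\mathbf E[U]\le u$ on every stationary instance. Then $u\ge c\,\Phi(\rho,b)$.*

*Proof Sketch.* See Appendix A for the full proof. In a stationary instance one arm leads by $\Delta$, so the others receive about $\rho/\Delta$ pulls in total. In the alternative, one of those arms is best, and it is redrawn every $m$ rounds. Each arm's average mean is unchanged, so a pull gives information of order only $m\Delta^4/d^2$. The two instances cannot be distinguished if $m\Delta^3\rho\ll d^2$. The alternative has regret of order $T\Delta$ and variation of order $T\Delta/m$. ∎

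## 5. A Lattice Path Estimator

Fix $\rho\in[d\sqrt T,T]$ and a run of $n\le T$ rounds, numbered $1,\dots,n$. Put
$$k=\frac{\rho^2}{dT}\ge d,\qquad s=\frac{\rho}{T\sqrt d}.$$
Let $\mathcal P$ be the set of paths $\vartheta=(\vartheta_1,\dots,\vartheta_n)$ in $s\mathbb Z^d$ with $\|\vartheta_t\|\le2$ and $\sum_t\|\vartheta_{t+1}-\vartheta_t\|_1\le2ks$. Some rounds are marked as *training rounds* before their rewards are seen. We apply exponential weights (Cesa-Bianchi and Lugosi 2006):
$$\hat\theta_t=\sum_{\vartheta\in\mathcal P}\pi_t(\vartheta)\vartheta_t,\qquad \pi_t(\vartheta)\propto\exp\Big(-\frac14\sum_{\text{training }i<t}(Y_i-\langle X_i,\vartheta_i\rangle)^2\Big).\tag{1}$$

**Theorem 2.** *If $\Gamma(B_T)\le\rho$, then for any adaptive choice of actions and training rounds,*
$$\mathbf E\sum_{\text{training }t}\langle X_t,\hat\theta_t-\theta_t\rangle^2\le Ck\ln T.$$

*Proof Sketch.* See Appendix B for the full proof. Round the true path to the lattice using one random offset, in the spirit of Maurey's sampling argument. The rounded path makes about $k$ moves. Its error has variance at most $s^2$ in every direction, and $Ts^2=k$. ∎

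## 6. The AUDIT Algorithm: Testing a Regret Claim

The algorithm AUDIT$(\rho)$ plays as though regret $\rho$ were attainable, and raises an alarm when the data contradict this claim.

### 6.1. Design Intuition and Design Details

Let $\hat r_t=\max_{x\in D_t}\langle x,\hat\theta_t\rangle$. The DM can compare her rewards with $\hat r_t$ directly, so the difficulty is to bound $r_t^*-\hat r_t$. This difference is large only if some action is underestimated by more than its estimated gap. We search for such actions at each scale of the gap.

Let $\Lambda=\lceil C_0\ln(T/\delta)\rceil$ for a large absolute constant $C_0$. A *level* is an integer power of two $\Delta\in[\rho/T,4]$. Define
$$A_{t,\Delta}=\{x\in D_t:\langle x,\hat\theta_t\rangle\ge\hat r_t-\Delta\}.$$
By the theorem of Kiefer and Wolfowitz (1960), applied in the span of this set, there is a distribution $p_{t,\Delta}$ on $A_{t,\Delta}$ with
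$$\max_{x\in A_{t,\Delta}}\langle x,v\rangle^2\le d\,\mathbf E_{x\sim p_{t,\Delta}}\langle x,v\rangle^2\qquad\text{for all }v\in\mathbb R^d.\tag{2}$$

The algorithm runs two kinds of *jobs*. A *probe* has size one and trains the estimator. An *audit* of size $m$ plays one action $m$ times and tests the estimator. A short audit says little alone, but many of them together estimate a squared error. Longer audits are more sensitive, at the price of missing faster changes.

Let $M_\Delta$ be the least power of two that is at least $400d\Lambda/\Delta^2$. The allowed audit sizes are $m=1$ in Setting I and $m=1,2,4,\dots,M_\Delta$ in Setting II. An audit of *type* $(\Delta,m)$ is *long* if $m=M_\Delta$ and *short* otherwise. Put
$$q_\Delta=\frac{\rho}{T\Delta\Lambda^2},\qquad H=d\Lambda^2,\qquad \omega_{\Delta,m}=\mathbf 1\{m<M_\Delta\}\sqrt{\frac{\rho}{m\Delta}}.$$

**Algorithm 1: AUDIT$(\rho)$.** In each round $t$:

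1. Compute $\hat\theta_t$ by (1), with the past probes as training rounds.
2. Using fresh randomness, launch at most one job. For each level $\Delta$, a probe has probability $q_\Delta$ and an audit of allowed size $m$ has probability $q_\Delta/m$. The new job draws its action $x\sim p_{t,\Delta}$ and stores $f=\langle x,\hat\theta_t\rangle$.
3. Play the action of an unfinished job of smallest size, oldest first. A job of size $m$ finishes after $m$ plays. If there is no unfinished job, play an action attaining $\hat r_t$.
4. When an audit finishes with rewards $y_1,\dots,y_m$, let $W=m^{-1/2}\sum_i(y_i-f)$ and $\hat\sigma^2=\sigma^2$. Its *score* is
$$S=H\wedge(W^2-\hat\sigma^2)\ \text{ if it is short},\qquad S=H\wedge(W^2-2\Lambda)_+\ \text{ if it is long}.$$
5. Raise an alarm and stop if either of the following holds:
   - (a) $\sum_{i\le t}(\hat r_i-Y_i)>\Lambda^5\rho$;
   - (b) the scores of some type $(\Delta,m)$ sum to more than $\Lambda^4(k+\omega_{\Delta,m})$.

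A job of size one is played in the round of its launch. Hence all actions are feasible in Setting I as well.

### 6.2. Dynamic Regret Analysis

Define $\phi(\rho,b)=\Psi(\rho)$ in Setting I and $\phi(\rho,b)=\Phi(\rho,b)$ in Setting II. The first result limits the regret that can go unnoticed.

**Theorem 3 (Soundness).** *On every instance, with probability at least $1-\delta/T^2$, the regret of AUDIT$(\rho)$ until it stops is at most $C\Lambda^7(\rho+\phi(\rho,B_T))$.*

*Proof Sketch.* See Appendices C and D for the full proof. An error of order $\Delta$ on $A_{t,\Delta}$ raises an audit's expected score by order $m\Delta^2/d$. While the test passes, such errors can therefore cost only about $\rho+dT\omega_{\Delta,m}/\rho$. Changes within an audit hide a further $mB_T$ if $m>1$, and nothing if $m=1$. We choose the best $m$ for each level. ∎

The second result says that a true claim is usually accepted.

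**Theorem 4 (Completeness).** *If $\Gamma(B_T)\le\rho$, then AUDIT$(\rho)$ has expected regret at most $C\Lambda^4\rho$ and raises an alarm with probability at most $1/4$.*

*Proof Sketch.* See Appendix E for the full proof. Audits and probes draw actions from the same distributions at random times. Theorem 2 therefore controls both the scores and the regret. ∎

## 7. The CERTIFY Algorithm: Adapting to the Unknown Variation

### 7.1. Design Details

**Algorithm 2: CERTIFY$(\rho)$**, for $\rho\in[d\sqrt T,T]$.

1. Set $\hat\rho=\rho$ and run AUDIT$(\hat\rho)$.
2. After each alarm, double $\hat\rho$ and start AUDIT$(\hat\rho)$ afresh on the remaining rounds. If $\hat\rho>T$, play arbitrarily instead.
3. After round $T$, report the function $U(b)=\Lambda^9\big(\hat\rho+\phi(\rho,b)\big)$.

The policy uses neither $B_T$ nor $b$.

### 7.2. Certificate and Regret Analysis

**Theorem 5.** *In Settings I and II, CERTIFY$(\rho)$ has the following properties on every instance.*

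1. *With probability at least $1-\delta/T$, we have $\mathrm{Reg}\le U(b)$ for all $b\in[B_T,\infty]$.*
2. *For every $b$, $\ \mathbf E[U(b)]=\widetilde O\big(\rho+\Gamma(B_T)+\phi(\rho,b)\big)$.*
3. *If $\Gamma(B_T)\le\rho$, then $\mathbf E[\mathrm{Reg}]=\widetilde O(\rho)$. In Setting II, $\mathbf E[\mathrm{Reg}]=\widetilde O(\rho+\Gamma(B_T))$ for every $B_T$.*

*Proof.* Given the history at its start, each run faces a fixed instance with variation at most $B_T$. There are at most $\Lambda\wedge T$ runs, and $\phi$ is nonincreasing in $\rho$ and nondecreasing in $b$. Summing Theorem 3 over the runs gives $\mathrm{Reg}\le C\Lambda^8(\hat\rho+\phi(\rho,b))\le U(b)$. If $\hat\rho>T$, then $U(b)\ge2T\ge\mathrm{Reg}$ in any case. This proves part 1.

Let $\rho^*\le\rho\vee2\Gamma(B_T)$ be the first of $\rho,2\rho,4\rho,\dots$ that is at least $\Gamma(B_T)$. By Theorem 4, the claim $2^j\rho^*$ is reached with probability at most $4^{-j}$. Hence $\mathbf E[\hat\rho]\le2\rho^*$, which proves part 2.

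If $\rho^*=\rho$, the expected regret is at most $\sum_j4^{-j}C\Lambda^42^j\rho$. In Setting II,
$$\Phi(\rho,B_T)^4\le\Psi(\rho)^3B_T=\Gamma(B_T)^3\,T/\rho\le\Gamma(B_T)^3\rho.$$
Parts 1 and 2 with $b=B_T$ now give the last assertion. ∎

Theorems 1 and 5 together give the trade-off stated in the introduction. Optimizing $\rho$ gives the minimax size of a certificate.

**Corollary 1.** *Let $\sigma=1$, $\delta=1/T$ and $B\le b\wedge(T/d^2)$. Consider all policies with a certificate honest at $b$. In Setting II, the smallest possible value of $\sup_{B_T\le B}\mathbf E[U]$ is*
$$\widetilde\Theta\Big(d\sqrt T+d^{2/3}B^{1/3}T^{2/3}+\min\big\{d^{2/5}b^{1/5}T^{3/5},\ d^{1/2}T^{3/4}\big\}\Big).$$
*For $b=\infty$ it is $\widetilde\Theta(d^{2/3}B^{1/3}T^{2/3}+d^{1/2}T^{3/4})$ in both Settings I and II.*

*Proof.* Let $\rho_b$ be the displayed minimum, which solves $\rho=\Phi(\rho,b)$. The upper bounds follow from Theorem 5 with $\rho=\rho_b\vee d\sqrt T$.

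Conversely, let $u=\sup_{B_T\le B}\mathbf E[U]$. Honesty gives $\mathbf E[\mathrm{Reg}]\le u+2$ on these instances. With Gaussian noise and the unit ball as decision set, the minimax regret is $\Omega(d\sqrt T)$ in the stationary case (Lattimore and Szepesvári 2020, Theorem 24.2). It is $\Omega(\Gamma(B))$ for $dT^{-1/2}\le B\le8T/d^2$ (Cheung et al. 2022, Theorem 1), and $\Gamma(B)\le d\sqrt T$ for smaller $B$. This gives the first two terms. Finally, apply Theorem 1 with both of its parameters equal to $u'=(u+2)\vee d\sqrt T$. It gives $u'\ge c\Phi(u',b)$, and hence $u'\ge c\rho_b$. ∎

### 7.3. Further Remarks

**Remark 1 (Optimal regret limits certification).** Suppose that a policy has stationary regret $\widetilde O(d\sqrt T)$, as the optimal parameter-free algorithms do. For $T$ large relative to $d^2$, Theorem 1 shows that every assumption-free certificate computed from its history has size $\widetilde\Omega(d^{1/3}T^{5/6})$ on some stationary instance. In Setting II, CERTIFY$(d\sqrt T)$ attains this size and also recovers the known optimal parameter-free regret.

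**Remark 2 (When certification is free).** For $B\ge dT^{-1/2}$, the size in Corollary 1 has the order of the minimax regret exactly when $b\lesssim d^{4/3}B^{5/3}T^{1/3}$ or $B\gtrsim d^{-1/2}T^{1/4}$. The second condition is the range in which Cheung et al. (2022) showed BOB to be optimal.

## 8. Extension to Unknown Variances

When the noise variances are unknown, drift can imitate noise exactly.

**Theorem 6.** *Let $D=\{e_1,-e_1\}$, let the rewards take values in $\{-1,1\}$, and let $u\ge\sqrt T$. If $U$ is honest at $b$ and $\mathbf E[U]\le u$ when $\theta_t\equiv0$, then $u\ge c\,(b\wedge T)^{2/3}T^{1/3}$.*

*Proof Sketch.* See Appendix F for the full proof. A small mean that persists over a block correlates the rewards. Rare spikes of size one can cancel every such correlation while using little variation. ∎

In particular, a certificate honest at $b=\infty$ must be linear in $T$. For finite $b$ we make two changes to AUDIT. We omit the audits of size one, and in Step 4 we use a difference-based variance estimate in the style of Rice (1984):
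$$\hat\sigma^2=\frac1m\sum_{i=1}^{m/2}(y_{2i}-y_{2i-1})^2.$$

**Theorem 7.** *With these changes, Theorems 3 and 4 and all conclusions of Theorem 5 hold in Setting III, with*
$$\phi(\rho,b)=\Psi(\rho)^{3/4}b^{1/4}+(db^2T)^{1/3}.$$

*Proof.* Appendices C to E treat all three settings. The proof of Theorem 5 then applies unchanged, because $B_T\le2T$ implies $(dB_T^2T)^{1/3}\le2\Gamma(B_T)$. ∎

Setting III includes both Gaussian and binary rewards, so Theorems 1 and 6 both apply. For $b\le T$, taking $\rho=d\sqrt T\vee d^{2/5}b^{1/5}T^{3/5}$ and arguing as in Corollary 1 gives the last row of Table 1. The term $b^{2/3}T^{1/3}$ overtakes $b^{1/5}T^{3/5}$ at $b=T^{4/7}$.

## 9. Conclusion

With known noise variance, dynamic regret can be certified without any assumption on the variation, and the optimal size of the certificate is the BOB bound. For fixed decision sets we also determined how this size depends on the regret the DM accepts and on her prior knowledge.

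Three questions remain. The optimal rate for finite $b$ with changing decision sets is open. In Setting III, our bounds differ by a factor $d^{1/3}$ in the term $b^{2/3}T^{1/3}$. Finally, the estimator (1) is not computationally efficient, and we have not optimized the logarithmic factors.

# Appendix: Proofs

## A. Proof of Theorem 1

Suppose that $u<c_0\Phi(\rho,b)$ for a small absolute constant $c_0$. Write $\Psi=\Psi(\rho)$, and note that $\Psi\le T$. Put
$$K=d-1,\qquad\Delta=40u/T,\qquad a=4\Delta,\qquad m=1\vee\lceil2aT/b\rceil,\qquad\varepsilon=\frac{ma^4\rho}{\Delta K^2}.$$
For small $c_0$ we have $\Delta+a\le1$. Moreover,
$$\varepsilon\le C\Big(\frac{u^3}{\Psi^3}+\frac{u^4}{\Psi^3b}\Big)\le Cc_0^3,\qquad ma^2=\frac{\varepsilon K^2}{16\Delta\rho}\le\frac{\varepsilon d^2T}{\rho^2}\le\varepsilon.$$

**The two environments.** Let $P_0$ be the law of the history under $\theta_t\equiv\Delta e_d$, and let $N$ count the pulls of arms $1,\dots,K$. Then $\mathbf E_0N\le\rho/\Delta\le T/40$. By Markov's inequality, the event $G=\{N\le T/2,\ U<20u\}$ has $P_0(G)\ge0.9$.

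For the alternative, cut time into blocks of length $m$, the last possibly shorter. In each block draw an independent uniform $I\in\{1,\dots,K\}$ and use the parameter
$$\Delta e_d+a\Big(e_I-\frac1K\sum_{i\le K}e_i\Big).$$
Let $P_1$ be the resulting law. Every such path lies in the unit ball and has variation at most $\sqrt2aT/m\le b$. Arm $I$ has mean at least $2\Delta$, so on $G$ we have $\mathrm{Reg}\ge T\Delta/2=20u>U$. Honesty gives $P_1(G)\le0.1$.

**One block.** Work under $P_0$, conditionally on the history before the block. Let $\bar N$ be the expected number of pulls of arms $1,\dots,K$ in the block. Let $\mu_i(j)=a(\mathbf 1\{i=j\}-1/K)$ for $j\le K$, and $\mu_i(d)=0$. Then
$$\sum_i\mu_i(j)=0,\qquad\sum_i|\mu_i(j)|^r\le a^r\quad(r\ge2).$$
Number the rounds from the start of the block, and let $j_t$ be the arm pulled in round $t$. Define
$$L_{i,t}=\prod_{l\le t}e^{\mu_i(j_l)\eta_l-\mu_i(j_l)^2/2},\qquad L_t=\frac1K\sum_iL_{i,t},\qquad Q_t=\sum_i(L_{i,t}-1)^2.$$
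The final value of the martingale $L_t$ is the likelihood ratio of the block.

Since $L_{i,t}^2\le2+2Q_t$, the conditional mean of $Q_t-Q_{t-1}$ is
$$\sum_iL_{i,t-1}^2\big(e^{\mu_i(j_t)^2}-1\big)\le4a^2(1+Q_{t-1})\mathbf 1\{j_t\le K\}.$$
Thus $\bar Q=\max_t\mathbf E Q_t$ satisfies $\bar Q\le4a^2\bar N+4ma^2\bar Q$. As $ma^2\le1/8$, this gives $\bar Q\le8a^2\bar N$.

Expanding $e^{\mu_i\mu_{i'}}-1$ in a power series, the conditional variance of $L_t-L_{t-1}$ equals
$$\sum_{r\ge1}\frac1{r!}\Big(\frac1K\sum_iL_{i,t-1}\,\mu_i(j_t)^r\Big)^2\le\frac{a^2Q_{t-1}+a^4(2+2Q_{t-1})}{K^2}\,\mathbf 1\{j_t\le K\}.$$
For $r=1$ we replaced $L_{i,t-1}$ by $L_{i,t-1}-1$ and used the Cauchy–Schwarz inequality. Summing over $t$, the block likelihood ratio has conditional variance
$$\chi\le(3ma^2\bar Q+2a^4\bar N)/K^2\le26ma^4\bar N/K^2.$$

**All blocks.** Let $\chi_h$ be this conditional variance for block $h$. It is determined before the block starts, and $\mathbf E_0\sum_h\chi_h\le26\varepsilon$. Let $\tilde L$ be the product of the likelihood ratios of those blocks $h$ with $\chi_1+\dots+\chi_h\le0.01$.

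The squared partial products, multiplied by $\exp(-\sum\chi_h)$ over the included blocks, form a supermartingale. Hence $\mathbf E_0\tilde L^2\le e^{0.01}$. Since $\mathbf E_0\tilde L=1$, we get $\mathbf E_0|\tilde L-1|\le0.11$. Also $\tilde L=dP_1/dP_0$ outside an event of $P_0$-probability at most $2600\varepsilon\le0.1$. Therefore $P_1(G)\ge0.9-0.1-0.11$, a contradiction. ∎

## B. Proof of Theorem 2

A path in $\mathcal P$ is specified by its starting point and at most $2k$ moves, each given by a time, a coordinate and a sign. Since $1/s\le\sqrt T$ and $d\le k$,
$$\ln|\mathcal P|\le d\ln(4/s+1)+2k\ln(2dT+1)\le Ck\ln T.$$

**Approximation.** Fix any realized actions. Let $\xi$ be uniform on $[0,1)^d$, and put $\vartheta_t=s\lfloor\theta_t/s+\xi\rfloor$ coordinatewise. The coordinates of $\vartheta_t-\theta_t$ are independent and centered, with absolute value at most $s$ and variance at most $s^2/4$. Hence $\|\vartheta_t\|\le1+s\sqrt d\le2$ and
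$$\mathbf E_\xi\sum_t\langle X_t,\vartheta_t-\theta_t\rangle^2\le Ts^2/4=k/4.$$
The rounding is monotone and unbiased, so
$$\mathbf E_\xi\sum_t\|\vartheta_{t+1}-\vartheta_t\|_1=\sum_t\|\theta_{t+1}-\theta_t\|_1\le\sqrt d\,B_T\le ks.$$
The last inequality is equivalent to $\Gamma(B_T)\le\rho$. By Markov's inequality, some $\xi$ gives a path in $\mathcal P$ with squared error at most $k$.

**Estimation.** Put $a_t(\vartheta)=\langle X_t,\vartheta_t-\theta_t\rangle$ in training rounds and $a_t=0$ otherwise. Let
$$\ell_t=a_t^2-2a_t\eta_t,\qquad Z_t=\frac1{|\mathcal P|}\sum_\vartheta\exp\Big(-\frac14\sum_{i\le t}\ell_i(\vartheta)\Big).$$
Since $|a_t|\le3$, averaging over $\eta_t$ gives $\mathbf E e^{-\ell_t/4}\le e^{-a_t^2/8}\le1-a_t^2/16$. By Jensen's inequality, the conditional mean of $\ln(Z_t/Z_{t-1})$ in a training round is at most $-\langle X_t,\hat\theta_t-\theta_t\rangle^2/16$. The quantity in the theorem is therefore at most
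$$-16\,\mathbf E\ln Z_n\le16\ln|\mathcal P|+4\,\mathbf E\min_\vartheta\sum_t\ell_t(\vartheta).$$
Write $\sum_t\ell_t=2\sum_ta_t^2+2F$, where $F=\sum_t(-a_t\eta_t-a_t^2/2)$. Each path has $\mathbf Ee^{F}\le1$, so $\mathbf E\max_\vartheta F\le\ln|\mathcal P|$. Using the approximating path gives the bound $24\ln|\mathcal P|+8k$. ∎

## C. Preliminaries for the Analysis of AUDIT

Write $B=B_T$. We analyze the run continued through all its $n\le T$ rounds, ignoring alarms. It agrees with the actual run until the first alarm.

Call an event *likely* if it fails with probability at most $2e^{-c\Lambda}$. We use at most $CT^2\Lambda^2$ likely events. The constants $c,C$ do not depend on $C_0$, so for large $C_0$ all these events hold with probability at least $1-\delta/T^2$. We may also assume that $\Lambda\ge200$, that there are at most $\Lambda$ levels, and that there are at most $\Lambda^2/4$ job types, probes included. Since $q_\Delta\le\Lambda^{-2}$, the expected size launched per round is at most $1/4$. Every job size satisfies $m\le800d\Lambda/\Delta^2$.

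Let $Z_t\in[0,h]$ be adapted, with conditional means $\bar Z_t$. It is likely that
$$\frac12\sum_{i\le t}\bar Z_i-h\Lambda\le\sum_{i\le t}Z_i\le2\sum_{i\le t}\bar Z_i+h\Lambda\qquad\text{for all }t.\tag{3}$$
This follows from Ville's inequality and the conditional bounds $\mathbf Ee^{Z_t/h}\le e^{2\bar Z_t/h}$ and $\mathbf Ee^{-Z_t/h}\le e^{-\bar Z_t/(2h)}$.

Define
$$g_t=r_t^*-\hat r_t,\qquad\epsilon_t(\Delta)=\max_{x\in A_{t,\Delta}}|\langle x,\theta_t-\hat\theta_t\rangle|.$$
Call round $t$ *$\Delta$-bad* if $\epsilon_t(\Delta)>\Delta/2$. This is determined before the launch in round $t$.

**Lemma 1.** *We have $(g_t)_+\le\rho/T+\sum_\Delta\Delta\,\mathbf 1\{t\text{ is }\Delta\text{-bad}\}$.*

*Proof.* Suppose $g_t>\rho/T$. Let $x^*$ be optimal in round $t$, and let $h=\langle x^*,\theta_t-\hat\theta_t\rangle\le3$. Then $h=g_t+(\hat r_t-\langle x^*,\hat\theta_t\rangle)$, and both terms are nonnegative. Take the level with $\Delta/2<h\le\Delta$. Then $x^*\in A_{t,\Delta}$, the round is $\Delta$-bad, and $g_t\le\Delta$. ∎

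For a size $m$, let $w=1$ if $m=1$ and $w=m\Lambda$ otherwise. The *window* of round $t$ is $[t,t+w-1]$. Let $V_t$ be the variation of $\theta$ within this window, truncated at round $n$. Then
$$\sum_tV_t\le(w-1)B.\tag{4}$$

**Lemma 2.** *On an intersection $\mathcal S$ of likely events that depend only on the launches, every job is played only within the window of its launch round. It finishes there if the window ends by round $n$.*

*Proof.* The case $m=1$ is immediate. Fix $m$ and an interval $I$ of at least $m\Lambda$ rounds. Let $Z$ be the total size of the jobs of size at most $m$ launched in $I$. Then $\mathbf Ee^{Z/m}\le e^{(e-1)|I|/(4m)}$, so $\Pr(Z\ge|I|)\le e^{-\Lambda/2}$. Let $\mathcal S$ be the event that $Z<|I|$ for all such $m$ and $I$.

Suppose that a job of size $m$ is unfinished at the end of its window. Then every round of the window served a job of size at most $m$. Extend the window to the left to a maximal interval $I$ with this property. No job of size at most $m$ was waiting just before $I$. So all jobs served in $I$ were launched in $I$, which gives $Z\ge|I|$. ∎

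Now fix an audit type $(\Delta,m)$, and abbreviate $q=q_\Delta$ and $\omega=\omega_{\Delta,m}$. Let $\iota=1$ for a short type in Setting III, and $\iota=0$ otherwise. For a finished audit $j$ of this type, let $t_j$ be its launch round and $x_j$ its action. Let $\bar\theta_j$ be the average parameter over the rounds $l_1<\dots<l_m$ in which it was played. Put
$$\mu_j=\sqrt m\,\langle x_j,\bar\theta_j-\hat\theta_{t_j}\rangle,\qquad z_j=\mu_j^2\wedge(H/4).$$

**Lemma 3.** *On an intersection of likely events, the following hold for every $t$. Sums run over the audits of this type that are finished by round $t$.*

- *(a) $\sum S_j\le4\sum z_j+C(\Lambda+\omega)$.*
- *(b) For a short type, $\sum S_j\ge\frac14\sum z_j-C(\Lambda+\omega+\iota\Lambda qB/m)$.*
- *(c) For a long type, $S_j\ge(z_j/2-3\Lambda)_+$ for each $j$.*

*Proof.* Condition on all launches, all action draws and all probe rewards. These determine every action and every $\mu_j$. The noises in the audit rounds remain independent, because they never influence an action of the continued run.

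We have $W_j=\mu_j+\zeta_j$, where $\zeta_j$ is centered and 1-sub-Gaussian. The variable $\hat\sigma_j^2$ has sub-exponential norm at most $C$. So it is likely that $\zeta_j^2\le\Lambda$ and $\hat\sigma_j^2\le\Lambda$, and then
$$\mu_j^2/2-\Lambda\le W_j^2\le2\mu_j^2+2\Lambda.\tag{5}$$
For a long type, (5) gives (c) and $S_j\le H\wedge2\mu_j^2\le4z_j$, hence (a).

Consider a short type. If $\mu_j^2>H/4$, then (5) gives $H/16\le S_j\le H$, that is, $z_j/4\le S_j\le4z_j$. If $\mu_j^2\le H/4$, then (5) shows that the cap $H$ is inactive. In that case
$$S_j=z_j+2\mu_j\zeta_j+\xi_j-\beta_j,\qquad\xi_j=\zeta_j^2-\hat\sigma_j^2+\beta_j,$$
where $\beta_j=0$ in Settings I and II, and in Setting III
$$\beta_j=\frac1m\sum_{i\le m/2}\langle x_j,\theta_{l_{2i}}-\theta_{l_{2i-1}}\rangle^2.$$
Both $\zeta_j^2$ and $\hat\sigma_j^2-\beta_j$ have mean equal to the average noise variance in the audit. Hence the $\xi_j$ are independent and centered, with sub-exponential norm at most $C$.

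Sum over the audits with $\mu_j^2\le H/4$ that are finished by round $t$. This index set is fixed by our conditioning. Let $J$ be the total number of launches of the type. By the sub-Gaussian tail bound and Bernstein's inequality (Vershynin 2018, Theorem 2.8.1), it is likely that
$$\Big|\sum2\mu_j\zeta_j\Big|\le\frac12\sum z_j+4\Lambda,\qquad\Big|\sum\xi_j\Big|\le C(\sqrt{J\Lambda}+\Lambda).$$

It remains to bound $J$ and $\sum\beta_j$, for which we drop the conditioning. By (3), $J\le2Tq/m+\Lambda=2\omega^2/\Lambda^2+\Lambda$. On $\mathcal S$ we have $\beta_j\le2\wedge(2V_{t_j}/m)$. Applying (3) to these bounds and using (4) gives $\sum\beta_j\le\iota(4\Lambda qB/m+2\Lambda)$. Combining the estimates proves (a) and (b). ∎

## D. Proof of Theorem 3

Let $\tau$ be the last round at whose end no alarm has been raised. It is likely that $\sum_{t\le\tau}\eta_t\le\sqrt{2T\Lambda}$. By the test in Step 5(a) and Lemma 1, the regret of the actual run is at most
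$$2+\sum_{t\le\tau}\big(g_t+(\hat r_t-Y_t)+\eta_t\big)\le C\Lambda^5\rho+\sum_\Delta\Delta N_\Delta,\tag{6}$$
where $N_\Delta$ counts the $\Delta$-bad rounds up to $\tau$. We claim that for every audit type $(\Delta,m)$,
$$\Delta N_\Delta\le C\Lambda^6\Big(\rho+\mathbf 1\{m>1\}\,mB+\mathbf 1\{m<M_\Delta\}\frac{dT}{\sqrt{\rho m\Delta}}+\iota\frac{dB}{m\Delta}\Big).\tag{7}$$

**Step 1: rounds that cannot be tested.** Call $t$ *calm* if $V_t\le\Delta/4$. Let $\mathcal T$ be the set of calm $\Delta$-bad rounds $t\le\tau-w+1$. By (4),
$$\Delta N_\Delta\le\Delta|\mathcal T|+4(w-1)B+\Delta w.$$
Here $\Delta w\le800\Lambda^2d/\Delta\le800\Lambda^2dT/\rho\le800\Lambda^2\rho$. So the last two terms are covered by (7).

**Step 2: many bad rounds are audited.** Let $J'$ count the audits of this type launched in $\mathcal T$. Being calm and $\Delta$-bad is predictable, and (3) is uniform in time. Hence
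$$J'\ge\frac q{2m}|\mathcal T|-\Lambda.\tag{8}$$
On $\mathcal S$, all these audits finish by round $\tau$.

**Step 3: these audits see the error.** Condition on the whole sequence of launches, and suppose that it lies in $\mathcal S$. This fixes each $\bar\theta_j$, while $x_j$ is still a fresh draw from $p_{t_j,\Delta}$.

Consider an audit launched in a calm $\Delta$-bad round $t_j\le n-w+1$. Put $v=\bar\theta_j-\hat\theta_{t_j}$ and $\epsilon=\max_{x\in A_{t_j,\Delta}}|\langle x,v\rangle|$. Then $\epsilon\ge\Delta/2-\Delta/4=\Delta/4$. Let $h=m\Delta^2/16$, so that $h\le50d\Lambda\le H/4$. Both $\mu_j^2$ and $h$ are at most $m\epsilon^2$, so (2) gives
$$\mathbf E_{x_j}[\mu_j^2\wedge h]\ge\frac{h}{m\epsilon^2}\,\mathbf E_{x_j}[\mu_j^2]\ge\frac hd.$$
By (3), it is likely that
$$\sum_{j:\,t_j\in\mathcal T}z_j\ge\frac{J'h}{2d}-h\Lambda.\tag{9}$$

**Step 4: the test has passed.** At round $\tau$ the scores of this type sum to at most $\Lambda^4(k+\omega)$. For a short type, combine this with (9) and Lemma 3(b). For a long type we have $h/d\ge25\Lambda$, so (9) and Lemma 3(c) show that the scores sum to at least
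$$\frac{J'h}{4d}-\frac{h\Lambda}2-3\Lambda J'\ge\frac{J'h}{8d}-\frac{h\Lambda}2.$$
Since $h\Lambda\le50k\Lambda^2$, in both cases
$$J'h/d\le C\Lambda^4(k+\omega+\iota qB/m).$$
Insert (8) and use $qh/(md)=\rho\Delta/(16dT\Lambda^2)$ to obtain
$$\Delta|\mathcal T|\le C\Lambda^6\,\frac{dT}\rho\,(k+\omega+\iota qB/m).$$
Substituting the values of $k$, $\omega$ and $q$ proves (7).

**Step 5: choosing the size.** Let $u=\phi(\rho,B)$ and $\Psi=\Psi(\rho)$, and recall that $\Psi^3=d^2T^3/\rho$. The levels $\Delta\le u/T$ contribute at most $2u$ to (6). Now let $\Delta>u/T$.

In Setting I, and in Setting II when $B\ge\Psi$, we have $u=\Psi$. Take $m=1$. Then $d^2T^2/(\rho\Delta)\le\Psi^3/u=u^2$.

In the remaining cases, $u^4\ge\Psi^3B$ and $u\ge B/2$, where Setting III uses $B\le2T$. If $B=0$, take $m=M_\Delta$. Otherwise take the largest allowed size $m\le4u/B$, so that $mB\le4u$. If this size is short, then $m>2u/B$, and
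$$\frac{d^2T^2}{\rho m\Delta}\le\frac{\Psi^3B}{u^2}\le u^2,\qquad\iota\frac{dB}{m\Delta}\le\iota\frac{dB^2T}{u^2}\le u.$$

Thus (7) gives $\Delta N_\Delta\le C\Lambda^6(\rho+u)$ in every case. Summing over at most $\Lambda$ levels in (6) completes the proof. ∎

## E. Proof of Theorem 4

The hypothesis is equivalent to $dTB/\rho\le k$. Let
$$v_t(\Delta)=\mathbf E_{x\sim p_{t,\Delta}}\langle x,\theta_t-\hat\theta_t\rangle^2.$$
A probe of level $\Delta$ is played in round $t$ with conditional probability $q_\Delta$. Hence Theorem 2 and (2) give
$$q_\Delta\,\mathbf E\sum_tv_t(\Delta)\le Ck\Lambda,\qquad\mathbf E\sum_t\epsilon_t(\Delta)^2\le C\Lambda^3\rho\Delta.\tag{10}$$
The expected number of $\Delta$-bad rounds is therefore at most $C\Lambda^3\rho/\Delta$. Let $\Delta_0<2\rho/T$ be the smallest level. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\mathbf E\sum_t(g_t)_+\le C\Lambda^4\rho,\qquad\mathbf E\sum_t\epsilon_t(\Delta_0)\le C\Lambda^2\rho.\tag{11}$$

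**Regret.** An action attaining $\hat r_t$ has regret at most $g_t+\epsilon_t(\Delta_0)$. So (11) covers the rounds that serve no job.

On $\mathcal S$, a job of level $\Delta$ and size $m$ launched in round $t$ has total regret at most
$$m\big((g_t)_++\Delta+\epsilon_t(\Delta)+2V_t\big).$$
Its launch probability is $q_\Delta/m$. Using (4), (10) and $\Delta\ge\rho/T$, we have
$$q_\Delta T\Delta\le\rho,\qquad q_\Delta\,\mathbf E\sum_t\epsilon_t(\Delta)\le C\rho,\qquad q_\Delta\sum_tV_t\le\frac{800\,d\rho B}{T\Delta^3}\le\frac{800\,kT}{\rho}\le C\rho.$$
Together with (11) and $q_\Delta\le\Lambda^{-2}$, this shows that each job type costs at most $C\Lambda^2\rho$ in expectation. The failure of $\mathcal S$ costs at most $2T\cdot\delta/T^2\le1$. The continued run thus has expected regret at most $C\Lambda^4\rho$, and stopping earlier cannot increase the regret.

**The test in Step 5(a).** We have $-g_t\le\epsilon_t(\Delta_0)$, and so
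$$\hat r_t-Y_t\le\big(r_t^*-\langle X_t,\theta_t\rangle\big)+\epsilon_t(\Delta_0)-\eta_t.$$
By the regret bound, (11) and Doob's inequality, the largest positive part of the tested sum has mean at most $C\Lambda^4\rho$. This test therefore raises an alarm with probability at most $C/\Lambda$.

**The test in Step 5(b).** Fix an audit type. On $\mathcal S$,
$$z_j\le2m\langle x_j,\theta_{t_j}-\hat\theta_{t_j}\rangle^2+\big(2mV_{t_j}^2\wedge H\big)\le2m\langle x_j,\theta_{t_j}-\hat\theta_{t_j}\rangle^2+\sqrt{2mH}\,V_{t_j}.$$
Sum the right side over all launches of this type. By (4), (10) and $\sqrt{2mH}\le40d\Lambda^{3/2}/\Delta$, the sum has mean at most
$$Ck\Lambda+q_\Delta\Lambda B\sqrt{2mH}\le Ck\Lambda+40\Lambda^{1/2}\frac{d\rho B}{T\Delta^2}\le Ck\Lambda.$$
On the likely events, Lemma 3(a) shows that an alarm from this type requires $\sum_jz_j\ge\Lambda^4k/8$. By Markov's inequality this has probability at most $C/\Lambda^3$.

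Summing over the types, the total probability of an alarm is at most $C/\Lambda+\delta/T^2\le1/4$. ∎

## F. Proof of Theorem 6

We may assume $b\le T$, and we treat actions and parameters as scalars. Write $Y_t=X_t\xi_t$, where the signs $\xi_t$ are independent given the path and have means $\theta_t$. Put
$$\Delta=c_1(b/T)^{2/3},\qquad m=\lfloor\Delta^{-1/2}\rfloor,$$
for a small constant $c_1$. Suppose that $u<T\Delta/80$. Then $\sqrt T<T\Delta/80$, and in particular $m\le T$.

Cut time into blocks of length $m$, the last possibly shorter. Independently in each block, choose one of the following rules with probability proportional to its weight.

- With weight $1$, set $\theta_t\equiv\Delta$ or $\theta_t\equiv-\Delta$ by a fair coin.
- For each nonempty subset $S$ of the block of even size, with weight $\Delta^{|S|}$, set $\theta_t=0$ outside $S$. On $S$, use uniform signs conditioned to have product $-1$.

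Let $\xi_S=\prod_{t\in S}\xi_t$. Relative to uniform signs, the first rule gives $\xi$ the density $1+\sum_S\Delta^{|S|}\xi_S$, where the sum is over nonempty even subsets. The rule for $S$ gives the density $1-\xi_S$. The weighted sum of these densities is constant. Hence the history has exactly the same law as under $\theta_t\equiv0$.

The weights satisfy
$$\sum_S|S|\Delta^{|S|}\le m\Delta(e^{m\Delta}-1)\le2(m\Delta)^2\le2\Delta.$$
By Markov's inequality, each of the following events has probability at least $0.9$ when $c_1$ is small.

1. *The path has variation at most $b$.* Inserting a zero between blocks, a block contributes at most $2\Delta$ or $2|S|$, hence at most $6\Delta$ on average. There are at most $4T\sqrt\Delta$ blocks, so the mean variation is at most $24c_1^{3/2}b$.
2. *We have $\sum_t|\theta_t|\ge T\Delta/2$.* Each block uses the first rule with probability at least $1-\Delta$.
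3. *We have $\sum_tX_t\theta_t\le20\sqrt T\le T\Delta/4$.* This sum equals $\sum_tY_t-\sum_t\eta_t$, and each of these two sums has second moment at most $T$.
4. *We have $U\le10u<T\Delta/4$.* The law of $U$ is the same as under $\theta_t\equiv0$.

Since $\mathrm{Reg}=\sum_t|\theta_t|-\sum_tX_t\theta_t$, with probability at least $0.6$ we have both $B_T\le b$ and $\mathrm{Reg}>U$. This contradicts honesty. Therefore $u\ge T\Delta/80=c\,b^{2/3}T^{1/3}$. ∎
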